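# Deterministic Online Regression of Three ReLUs Requires Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Doron-Arad, Mehalel and Mossel showed that bounded sums of $k$ ReLUs on $\mathbb R^d$ can be learned online with realizable cumulative squared loss $O(k^2\log^4 d)$. Their learner is deterministic, and its predictors are unrestricted. We show that for $k\ge3$ these predictors cannot be replaced by shallow networks of any fixed width. Every deterministic learner that predicts with one-hidden-layer ReLU networks of width $K$, with arbitrary weights and biases, incurs loss $T^{1-O(1/d)}/\mathrm{poly}(K,d)$ in $T$ rounds on some three-neuron target. The bound uses no complexity assumption and diverges for every $d\ge24$. In contrast, a deterministic learner that predicts with deep networks of size $\mathrm{poly}(d)$ achieves total loss $O(d)$ on these targets.

We also obtain a trichotomy for deterministic proper learners. Their optimal total loss is $\Theta(1)$ for one ReLU, $d^{\Theta(d)}$ for two, and infinite for three or more.

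## 1 Introduction

A network with a few neurons can be learned online with finite total loss, but the general algorithms that achieve this do not predict with networks. Training algorithms such as online gradient descent do: they maintain a network like the target, often a much wider one. In this paper we ask: *does some finite width let a shallow learner achieve horizon-free loss on a shallow target?* For deterministic learners the answer is no, already for three neurons. Depth removes the obstruction.

We first recall the model. Let $\sigma(a)=\max\{0,a\}$, let $\mathrm{clip}$ be the projection onto $[-1,1]$, and let $\mathcal X$ be the Euclidean unit ball in $\mathbb R^d$. The class of bounded $k$-ReLU networks is
$$
\mathcal H_{k,d}=\Big\{x\mapsto \mathrm{clip}\Big(\sum_{j=1}^k a_j\,\sigma(w^j\cdot x)\Big):\ |a_j|\le1,\ \|w^j\|\le1\Big\}.
$$
A learner *predicts with* a class $\mathcal G$ if, in round $t$, it chooses $g_t\in\mathcal G$ using only the earlier examples. It then receives $(x_t,y_t)$ and pays $(g_t(x_t)-y_t)^2$. A sequence is *realizable* by $\mathcal H$ if a single $h^\star\in\mathcal H$ produces all its labels. Define
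$$
V_T(\mathcal H;\mathcal G)=\inf_{\text{learners}}\ \sup_{\text{realizable sequences}}\ \sum_{t=1}^T(g_t(x_t)-y_t)^2,
\qquad V(\mathcal H;\mathcal G)=\sup_T V_T(\mathcal H;\mathcal G).
$$
The infimum is over deterministic learners that predict with $\mathcal G$, with no limit on computation. A learner is *proper* if $\mathcal G=\mathcal H$.

Doron-Arad, Mehalel and Mossel [DMM26] bound the online dimension of [AHKKV23] by an entropy potential $\Phi$. For fixed $k$ and unrestricted $\mathcal G$, they use it to obtain loss $O(k^2\log^4d)$. For one ReLU they obtain constant loss while predicting with one ReLU. For $k\ge2$ they rule out polynomial-time proper learners with loss $\tilde o(d)$, assuming Gap-ETH. These results leave open the possibility that more computation, or more neurons, would let a shallow learner match the unrestricted bound.

### 1.1 Our Results

Let $\mathcal S_K$ consist of all functions
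$$
x\mapsto u_0\cdot x+\beta_0+\sum_{j=1}^K a_j\,\sigma(u_j\cdot x+\beta_j)
$$
with arbitrary real parameters, together with their clipped versions. Our main result is the following.

**Theorem 1.1 (No finite width suffices).** *Let $k\ge3$, $d\ge24$ and $n=\lfloor d/2\rfloor-1$. For all $K,T\ge1$,*
$$
V_T(\mathcal H_{k,d};\mathcal S_K)\ \ge\ 10^{-13}\,\frac{T^{\,1-10/n}}{n^7K^{10}}.
$$
*In particular, $V(\mathcal H_{k,d};\mathcal S_K)=\infty$ for every $K$.*

Thus bounded loss requires the width to grow as a power of the horizon. At horizon $T=2^n$, loss $\mathrm{poly}(d)$ requires width $2^{\Omega(d)}$. For fixed $K\ge k\ge3$ the exponent $1-\Theta(1/d)$ is of the right order, since elimination over a net gives proper loss $O_{k,d}(T^{1-2/(kd+2)})$ (Section 2).

The proof uses targets that are thin tents over hyperplanes, indexed by a product of regular polygons. All targets agree on one line, so an accurate predictor has kinks on that line. In a shallow network each kink extends to a whole hyperplane, although neurons with large weights may nearly cancel. We follow a group of neurons that does not cancel, one polygon at a time. This produces an input where the predictor is bounded away from zero and all targets but at most one vanish.

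Next we show that either randomization or depth restores a horizon-free bound.

**Theorem 1.2 (Randomization or depth suffices).**

*(a) Let $\ell$ be a $c$-approximate pseudo-metric, and let $\mathcal H$ have finite diameter and $0<\Phi(\mathcal H)<\infty$. For every $T$, some randomized proper learner has expected cumulative loss at most $12c\,\Phi(\mathcal H)$ on every realizable sequence of length $T$.*

*(b) Some deterministic learner predicts with pointwise medians of $O(d\log 2k)$ members of $\mathcal H_{k,d}$ and has total squared loss $O(kd\log 2k)$ on every sequence realizable by $\mathcal H_{k,d}$.*

A sorting network computes such a median exactly, using $\mathrm{poly}(k,d)$ ReLUs. Theorems 1.1 and 1.2 therefore give a depth separation in which every target is itself a shallow network with three neurons.

#### Two ReLUs

Three neurons are necessary in Theorem 1.1. With two, the proper loss is finite but superexponential in the dimension.

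**Theorem 1.3 (Proper learning of two ReLUs).** *The value $V(\mathcal H_{2,d};\mathcal H_{2,d})$ is finite for every $d$, and*
$$
d^{(1/4-o(1))d}\ \le\ V(\mathcal H_{2,d};\mathcal H_{2,d})\ \le\ d^{(2+o(1))d}.
$$

Our last result limits what depth can do with a narrow first layer. Let $\mathcal R_K$ consist of the functions $x\mapsto G(Wx)$, with $W\in\mathbb R^{K\times d}$ and $G$ positively homogeneous of degree one, together with their clipped versions. This class contains every bias-free ReLU network, of any depth, whose first layer has width $K$.

**Theorem 1.4 (Narrow first layers).** *For all $d\ge2$ and $K\ge1$,*
$$
V(\mathcal H_{2,d};\mathcal R_K)\ \ge\ \frac{e^{(d-1)/(8K)}-2}{512K}.
$$

For fixed $k\ge2$, a median must therefore combine $\Omega(d/\log d)$ networks to achieve loss $\mathrm{poly}(d)$. The number in Theorem 1.2(b) is optimal up to a logarithmic factor.

| Target ($k$ fixed) | Deterministic predictors | Cumulative loss |
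|---|---|---|
| $k=1$ | proper | $\Theta(1)$ |
| $k=2$ | proper | $d^{\Theta(d)}$ |
| $k\ge3$, $d\ge24$ | proper, or shallow of fixed width $K\ge k$ | $T^{1-\Theta(1/d)}$ |
| any $k$ | deep, of size $\mathrm{poly}(d)$ | $O(d)$ |
| any $k$ | unrestricted [DMM26] | $O(\log^4 d)$ |

### 1.2 Related Work

In terms of results, the closest work besides [DMM26] concerns classification. There, deterministic learning with a prescribed class of predictors amounts to learning from equivalence queries. Angluin [Ang90] introduced approximate fingerprints to prove lower bounds in that model, and Maass and Turán [MT94] proved such bounds for geometric classes. Hanneke, Livni and Moran [HLM21] characterize when the mistake bound is finite. They also show that majority votes of size proportional to the dual VC dimension suffice. Our median step is the regression counterpart of their construction.

Singletons on an infinite domain already show that deterministic proper learning can fail, but adding the zero function repairs that example. Theorem 1.1 concerns a compact class with polynomial covering numbers, and it survives every finite increase in width.

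For randomized proper learners, Daskalakis and Golowich [DG22] bound the absolute loss through the sequential fat-shattering dimension, with polylogarithmic factors in $T$. See also Chase and Mehalel [CM26] for classification. Theorem 1.2(a) assumes uniform covers, which is more restrictive, and its bound does not depend on $T$.

In terms of techniques, the global nature of kinks underlies known inexpressibility results for shallow networks [MB17, OWSS20]. Depth separations for approximation [ES16] and for sample complexity [POWSS24] use targets that shallow networks represent poorly, whereas ours are represented exactly. The use of a ReLU to single out a small spherical cap appears in bandit lower bounds [DYM21]. Our upper bound uses exponential weights on a tree of covers, as in algorithmic chaining [CGGG17].

### 1.3 Discussion

**The role of determinism.** The adversary in Theorem 1.1 only needs to see the current network. The bound therefore also holds for a randomized learner that reveals its network before each example. It also holds for gradient descent from every initialization, with a sequence that depends on the initialization. By Theorem 1.2(a), it cannot extend to learners with private randomness.

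**Efficiency.** Our lower bounds are unconditional but use long sequences. They do not subsume the conditional bound of [DMM26], which applies at horizon $T=d$. Our upper bounds are information-theoretic.

**Open questions.** We did not optimize the constants $24$ and $10$. We do not know whether two hidden layers of fixed width suffice for horizon-free loss, or whether Theorem 1.1 extends to learners with smooth activations.

**Organization.** Section 2 collects definitions and basic facts. Sections 3 and 4 prove Theorems 1.1 and 1.2. Appendices A and B prove Theorems 1.3 and 1.4.

## 2 Preliminaries

All vector norms are Euclidean. By absorbing $|a_j|$ into $w^j$, we may assume that members of $\mathcal H_{k,d}$ have $a_j\in\{\pm1\}$. Clipping does not help a learner on small labels:
$$
|y|\le\tfrac12\quad\Longrightarrow\quad|\mathrm{clip}(a)-y|\ge\min\{|a-y|,\tfrac12\}.\tag{1}
$$

A loss $\ell\ge0$ is a *$c$-approximate pseudo-metric*, where $c\ge1$, if it is symmetric, vanishes on the diagonal, and satisfies $\ell(y_1,y_2)\le c(\ell(y_1,y_3)+\ell(y_2,y_3))$. Let $N(\mathcal H,\varepsilon)$ be the covering number under $d_\ell(f,g)=\sup_x\ell(f(x),g(x))$. The entropy potential of [DMM26] is
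$$
\Phi(\mathcal H)=\int_0^{\operatorname{diam}\mathcal H}\log_2N(\mathcal H,\varepsilon)\,d\varepsilon .
$$
Squared loss has $c=2$. Covering each weight vector to accuracy $\sqrt\varepsilon/k$ gives
$$
N(\mathcal H_{k,d},\varepsilon)\le2^k(1+2k/\sqrt\varepsilon)^{kd},\qquad \Phi(\mathcal H_{k,d})=O(kd\log 2k).\tag{2}
$$
The elimination scheme of [DMM26] uses a member of an $\varepsilon$-cover until its loss in some round exceeds $\varepsilon$, and then discards it. Its total loss is at most $4N(\mathcal H_{k,d},\varepsilon)+\varepsilon T$. Taking $\varepsilon=T^{-2/(kd+2)}$ gives the proper upper bound quoted after Theorem 1.1.

We use Angluin's method in the following form.

**Lemma 2.1 (Fingerprints).** *Let $(h_w)_{w\in S}$ be a finite family in $\mathcal H$. Suppose that for every $g\in\mathcal G$ there is an example $(x,y)$ such that $|g(x)-y|\ge\varepsilon$, and $h_w(x)=y$ for all $w\in S$ but at most one. Then $V_T(\mathcal H;\mathcal G)\ge\varepsilon^2T$ for all $T<|S|$.*

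*Proof.* In each round, present the example associated with $g_t$. After $T<|S|$ rounds, some $h_w$ agrees with all the examples. ∎

## 3 A Lower Bound for Shallow Learners

Fix integers $n,K\ge1$ and $N\ge3$, and put
$$
\Delta=\frac1{nN^2},\qquad r=\frac{\Delta^2}{16KN},\qquad \tau=\frac r{16K^3}.
$$
Let $P$ be the vertex set of a regular $N$-gon on the unit circle. Distinct $p,p'\in P$ satisfy
$$
p\cdot p'\le1-2\sin^2(\pi/N)\le1-8/N^2.\tag{3}
$$
We view a vector in $\mathbb R^{2n}$ as $n$ blocks in $\mathbb R^2$. For $w\in S:=P^n$, define the tent
$$
f_w(x,z)=\sigma(r-|z-w\cdot x|),\qquad (x,z)\in\mathbb R^{2n}\times\mathbb R.
$$
It is a combination of three ReLUs:
$$
f_w(x,z)=\sigma(z-w\cdot x+r)+\sigma(z-w\cdot x-r)-2\sigma(z-w\cdot x).\tag{4}
$$
Theorem 1.1 follows by rescaling the next result.

**Proposition 3.1.** *Let $g\in\mathcal S_K$ be an unclipped network on $\mathbb R^{2n}\times\mathbb R$. There are $x,z,y$ with $\|x\|\le2\sqrt n$, $|z|\le2n$ and $y\in[0,r]$ such that*
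$$
|g(x,z)-y|\ \ge\ \frac\tau{4K}=\frac1{1024\,n^2K^5N^5},
$$
*and $f_w(x,z)=y$ for all $w\in S$ but at most one.*

### 3.1 Kinks and heavy sets

Using $\sigma(-a)=\sigma(a)-a$ and rescaling each neuron that depends on $z$, write
$$
g(x,z)=g_0(x,z)+\sum_{j\in J}m_j\,\sigma(z-\xi_j(x)),\qquad \xi_j(x)=\omega_j\cdot x+b_j .
$$
Here $|J|\le K$, and $g_0(x,\cdot)$ is affine for every $x$. For fixed $x$, neuron $j$ changes the slope of $g(x,\cdot)$ by $m_j$ at its *kink* $\xi_j(x)$. The essential point is that $m_j$ does not depend on $x$. We write $\omega_{j,h}$ for block $h$ of $\omega_j$.

Call a nonempty set $A\subseteq J$ *heavy* if $|\sum_{j\in A}m_j|\ge|A|/K$. By the triangle inequality, every partition of a heavy set has a heavy part.

**Lemma 3.2 (An isolated heavy set is visible).** *Let $A$ be heavy, and suppose $|\xi_j(x)-\xi_l(x)|\ge\tau$ for all $j\in A$ and $l\in J\setminus A$. Then there are $j\in A$ and $z$ with $|z-\xi_j(x)|\le\tau$ and $|g(x,z)|\ge\tau/(4K)$.*

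*Proof.* Sort the kinks of $A$ and split the list at every gap of length at least $\tau$. Some part $B$ is heavy. Let $\alpha$ and $\beta$ be its smallest and largest kinks.

Every point of $(\alpha-\tau,\beta+\tau)$ is at distance less than $\tau$ from a kink of $B$, so this interval contains no other kinks. Hence $g(x,\cdot)$ is affine on $[\alpha-\tau,\alpha]$ and on $[\beta,\beta+\tau]$, and the two slopes differ by $|\sum_{j\in B}m_j|\ge1/K$. One slope has magnitude at least $1/(2K)$. At one endpoint of the corresponding interval, $|g|\ge\tau/(4K)$. ∎

### 3.2 Locating a heavy set

The next lemma finds a heavy set whose blocks stay close to polygon vertices, up to a first block that is far from all of them.

**Lemma 3.3.** *Suppose $|g(0,z)-(r-|z|)|\le r/(8K)$ for all $|z|\le r$. Then there are $i\in\{0,\dots,n\}$, vertices $p_1,\dots,p_i\in P$, a heavy set $A$ and, if $i<n$, a number $\delta>\Delta$, such that the following hold for every $j\in A$.*

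1. *$|b_j|\le r$, and $\|\omega_{j,h}-p_h\|\le2\Delta$ for all $h\le i$.*
2. *If $i<n$, then $\delta\le\operatorname{dist}(\omega_{j,i+1},P)\le2\delta$.*
3. *For every $l\in J\setminus A$, at least one of these holds:*
   - *(a) $|b_j-b_l|\ge r/(2K)$;*
   - *(b) $\|\omega_{j,h}-\omega_{l,h}\|\ge\Delta/(2K)$ for some $h\le i$;*
   - *(c) $i<n$ and $\|\omega_{j,i+1}-\omega_{l,i+1}\|\ge\delta/(2K)$.*

*Proof.* We construct heavy sets $A_0\supseteq A_1\supseteq\cdots$. Each $A_i$ satisfies item 1, and satisfies item 3 using only (a) and (b).

*The first set.* Divide each of $[-r,0]$ and $[0,r]$ into $2K$ equal closed intervals. Among them choose $I_-\subseteq[-r,0]$ and $I_+\subseteq[0,r]$ whose interiors contain no $b_j$. On each, $g(0,\cdot)$ is affine. By the hypothesis, its slope is at least $1/2$ on $I_-$ and at most $-1/2$ on $I_+$. Set
$$
A_0=\{j:\ \max I_-\le b_j\le\min I_+\}.
$$
Then $\sum_{j\in A_0}m_j\le-1$, so $A_0$ is heavy. Both intervals have length $r/(2K)$, which gives (a).

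*The inductive step.* Suppose $A_i$ is given. If $i=n$, stop with $A=A_n$. Otherwise, for $j\in A_i$ write
$$
v_j=\omega_{j,i+1},\qquad D_j=\max\{\Delta,\operatorname{dist}(v_j,P)\}.
$$
Join $j,l\in A_i$ by an edge if $\|v_j-v_l\|\le\max\{D_j,D_l\}/(2K)$. Let $A$ be a heavy connected component, and let $\delta=\min_{j\in A}D_j$.

Since $|D_j-D_l|\le\|v_j-v_l\|$, every edge has $\min\{D_j,D_l\}\ge(1-\frac1{2K})\max\{D_j,D_l\}$. A simple path has fewer than $K$ edges, and $(1-\frac1{2K})^K\ge\frac12$. Hence $D_j\le2\delta$ throughout $A$. It follows that each edge in $A$ has length at most $\delta/K$, so $\{v_j:j\in A\}$ has diameter at most $\delta$. Also, $\|v_j-v_l\|>\delta/(2K)$ for all $j\in A$ and $l\in A_i\setminus A$.

If $\delta>\Delta$, then $A$ satisfies items 1–3 and we stop. If $\delta=\Delta$, then some $v_j$ with $j\in A$ is within $\Delta$ of a vertex $p_{i+1}$, so all of them are within $2\Delta$ of it. We continue with $A_{i+1}=A$. ∎

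### 3.3 Separating the heavy set from the targets

A single random choice of $x$ now separates the kinks of $A$ from the other kinks and from the targets.

**Lemma 3.4.** *In the setting of Lemma 3.3, there is $x$ with $\|x\|\le2\sqrt n$ such that every $j\in A$ satisfies:*

1. *$|\xi_j(x)|\le n+\frac12$;*
2. *$|\xi_j(x)-\xi_l(x)|\ge\tau$ for all $l\in J\setminus A$;*
3. *$|\xi_j(x)-w\cdot x|\ge2r$ for all $w\in S$, except possibly $w=(p_1,\dots,p_n)$ when $i=n$.*

*Proof.* Let $U_1,\dots,U_n$ be uniform in the unit disc and let $s$ be uniform in $[\frac12,1]$, all independent. Put $x=sx'$, where
$$
x'_h=p_h+\Delta U_h\quad(h\le i).
$$
If $i<n$, also put $x'_{i+1}=\lambda U_{i+1}$ with $\lambda=\Delta/\max\{1,\delta\}$, and set all later blocks to zero. Then $\|x\|\le2\sqrt n$. When $i<n$ we have
$$
\lambda\le\Delta,\qquad\lambda\delta\ge\Delta^2,\qquad\lambda\|\omega_{j,i+1}\|\le\lambda(1+2\delta)\le3\Delta\quad(j\in A).
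$$

We use two elementary estimates. For $a\in\mathbb R$, $\eta>0$, and nonzero $v\in\mathbb R^2$ and $b\in\mathbb R$,
$$
\Pr\big[|a+v\cdot U_h|<\eta\big]\le\frac{2\eta}{\|v\|},\qquad
\Pr\big[|as+b|<\eta\big]\le\frac{8\eta}{|b|}.\tag{5}
$$
The first holds because a one-dimensional projection of $U_h$ has density at most $2/\pi$. The second holds because its event implies $|a+b/s|<2\eta$, and $1/s$ has density at most $2$.

*Targets that differ in the first $i$ blocks.* For $j\in A$ and $h\le i$, we have $|\omega_{j,h}\cdot x'_h-1|\le3\Delta+2\Delta^2\le4\Delta$. Hence
$$
|\omega_j\cdot x'-i|\le4n\Delta=4/N^2.
$$
Together with $|b_j|\le r$, this gives item 1. If $w_h\ne p_h$ for some $h\le i$, then (3) gives $w\cdot x'\le i-8/N^2+n\Delta=i-7/N^2$. For every outcome of the random choices, it follows that
$$
\xi_j(x)-w\cdot x\ \ge\ \frac3{2N^2}-r\ \ge\ 2r.
$$
When $i=n$, this proves item 3.

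*The remaining targets when $i<n$.* Fix $j\in A$ and $p\in P$. All $w$ that begin with $(p_1,\dots,p_i,p)$ have the same value of $w\cdot x$. In $\xi_j(x)-w\cdot x$, the coefficient of $U_{i+1}$ is $s\lambda(\omega_{j,i+1}-p)$, which has norm at least $\Delta^2/2$. Condition on the other variables and apply (5). The probability that $|\xi_j(x)-w\cdot x|<2r$ is at most $8r/\Delta^2$. There are at most $KN$ pairs $(j,p)$, so item 3 fails with probability at most $8KNr/\Delta^2=\frac12$.

*The other neurons.* Fix $j\in A$ and $l\in J\setminus A$. Then
$$
\xi_j(x)-\xi_l(x)=s\,(\omega_j-\omega_l)\cdot x'+b_j-b_l.
$$
In case (a) of Lemma 3.3, condition on $x'$. By (5), this difference has magnitude below $\tau$ with probability at most $16K\tau/r$. In cases (b) and (c), some $U_h$ has a coefficient of norm at least $\Delta^2/(4K)$, so the probability is at most $8K\tau/\Delta^2\le16K\tau/r$. There are at most $K^2/4$ pairs $(j,l)$, so item 2 fails with probability at most $4K^3\tau/r=\frac14$.

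All three items therefore hold with probability at least $\frac14$. ∎

*Proof of Proposition 3.1.* For $|z|\le r$, every target has $f_w(0,z)=r-|z|$. If the hypothesis of Lemma 3.3 fails at some $z$, take the input $(0,z)$ and the label $r-|z|$. The error exceeds $r/(8K)\ge\tau/(4K)$.

Otherwise, take $x$ from Lemma 3.4, take $z$ from Lemma 3.2, and set $y=0$. Then $|z|\le n+\frac12+\tau\le2n$ and $|g(x,z)|\ge\tau/(4K)$. For all $w$ but at most one, $|z-w\cdot x|\ge2r-\tau\ge r$, and so $f_w(x,z)=0$. ∎

*Proof of Theorem 1.1.* Take $N=\lfloor3T^{1/n}\rfloor$. Then $N\ge3$ and $|S|=N^n>T$. Define
$$
\iota(x,z)=\frac1{3n}(x,z,r),
$$
padded with a zero if $d$ is odd. The inputs in Proposition 3.1 satisfy $\|\iota(x,z)\|\le(2n+1)/(3n)\le1$.

Let $h_w$ have output weights $1,1,-1$ and input weights
$$
\frac{(-w,1,1)}{3\sqrt n},\qquad\frac{(-w,1,-1)}{3\sqrt n},\qquad\frac{2(-w,1,0)}{3\sqrt n}.
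$$
These have norm at most $1$, so $h_w\in\mathcal H_{3,d}\subseteq\mathcal H_{k,d}$. By (4), $h_w\circ\iota=f_w/(9n^{3/2})$.

Given a predictor in $\mathcal S_K$ with unclipped form $\tilde g$, apply Proposition 3.1 to $9n^{3/2}\,\tilde g\circ\iota$. By (1), the hypothesis of Lemma 2.1 holds with $\varepsilon=(9216\,n^{7/2}K^5N^5)^{-1}$. Since $N\le3T^{1/n}$ and $9216^2\cdot3^{10}<10^{13}$, the theorem follows. ∎

## 4 A Potential Upper Bound with Restricted Predictors

### 4.1 Randomized proper learners

Put $\varepsilon_j=2^{-j}\operatorname{diam}(\mathcal H)$ and fix a depth $L$. For each $j\in\{1,\dots,L\}$, assign every hypothesis to a center that covers it in a minimum $\varepsilon_j$-cover. A *cell at depth $j$* consists of the hypotheses with given assignments at scales $1,\dots,j$. The cells form a tree with root $\mathcal H$. A cell at depth $j$ has diameter at most $2c\varepsilon_j$ and at most $N(\mathcal H,\varepsilon_{j+1})$ children.

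A cell is *alive* if it contains a hypothesis consistent with the past. Set $W=0$ on alive leaves. For an alive cell $v$ at depth $j<L$ and its alive children $u$, define
$$
W(v)=\varepsilon_j\ln\sum_u e^{W(u)/\varepsilon_j},\qquad p_u=e^{(W(u)-W(v))/\varepsilon_j}.
$$
The learner walks from the root to a leaf with transition probabilities $p_u$, and predicts with a fixed member of that leaf. We always have
$$
0\le W(\mathrm{root})\le\sum_{j<L}\varepsilon_j\ln N(\mathcal H,\varepsilon_{j+1})\le4\ln2\cdot\Phi(\mathcal H).\tag{6}
$$
The last step bounds $\Phi$ from below on the intervals $[\varepsilon_{j+2},\varepsilon_{j+1}]$, which have length $\varepsilon_j/4$.

Now consider one round, and say that a cell *survives* if it is still alive afterwards. The root survives by realizability. For a surviving cell $v$, let $R(v)$ be the decrease in $W(v)$. Let $q_i(v)$ be the probability that the walk from $v$ moves from a surviving cell at depth $i$ to a child that does not survive.

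**Lemma 4.1 (One-step drop).** $R(\mathrm{root})\ge\frac12\sum_{i<L}\varepsilon_i\,q_i(\mathrm{root})$.

*Proof.* Let $\varphi_j(a)=\varepsilon_j(1-e^{-a/\varepsilon_j})$. This function is increasing and concave, and $\varphi_j(0)=0$. For a surviving cell $v$ at depth $j<L$, the inequality $-\ln a\ge1-a$ gives
$$
R(v)=-\varepsilon_j\ln\sum_{u\text{ survives}}p_ue^{-R(u)/\varepsilon_j}
\ \ge\ \varepsilon_jq_j(v)+\sum_{u\text{ survives}}p_u\,\varphi_j(R(u)).
$$
Define $a_{i,i}=\varepsilon_i$, and $a_{i,j}=\varphi_j(a_{i,j+1})$ for $j<i$. Since $\sum_iq_i(u)\le1$, concavity gives
$$
\varphi_j\Big(\sum_{i>j}q_i(u)\,a_{i,j+1}\Big)\ge\sum_{i>j}q_i(u)\,a_{i,j}.
$$
By induction from the leaves, $R(v)\ge\sum_{i=j}^{L-1}q_i(v)\,a_{i,j}$. Finally, $a-a^2/(2\varepsilon_j)\le\varphi_j(a)\le a$ for $a\ge0$, so
$$
a_{i,0}\ \ge\ \varepsilon_i-\sum_{j<i}\frac{\varepsilon_i^2}{2\varepsilon_j}\ \ge\ \frac{\varepsilon_i}2.\qquad∎
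$$

*Proof of Theorem 1.2(a).* Suppose the last surviving cell of the walk has depth $i\le L$. It contains both the predictor and a hypothesis with the correct label, so the loss is at most $2c\varepsilon_i$. By Lemma 4.1, the expected loss in the round is at most $4cR(\mathrm{root})+2c\varepsilon_L$. Summing over rounds and using (6) gives $16\ln2\cdot c\,\Phi(\mathcal H)+2c\varepsilon_LT$. For large $L$, this is at most $12c\,\Phi(\mathcal H)$. ∎

### 4.2 Medians

We use the Vapnik–Chervonenkis theorem [VC71] in the following form, with an absolute constant $C$. Take a set family of VC dimension at most $D\ge1$, a finitely supported distribution, and any integer $m\ge CD$. Then some multiset of $m$ points estimates the probability of every set in the family to within $1/4$.

*Proof of Theorem 1.2(b).* On the set of unclipped $k$-neuron networks $f$, consider the sets $\{f:f(x)\ge y\}$ and $\{f:f(x)\le y\}$, indexed by $(x,y)$. Fix $M\ge d+1$ networks. By Sauer's lemma for halfspaces, their neurons have at most $(eMk/d)^d$ activation patterns. Within one pattern all the networks are linear in $x$, so our sets cut out at most $2(eM/d)^{d+1}$ subsets. Shattering therefore requires $2^M\le2(eMk/d)^{2d+1}$, and the VC dimension is $O(d\log2k)$.

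The distribution $\mu_t$ used in part (a) is finitely supported and determined by the past. Choose a multiset as above for $\mu_t$, with a fixed odd size $m=O(d\log2k)$. Let $g_t$ be the pointwise median of its clipped networks. Clipping is monotone and commutes with the median. Hence, for every $x$, each of the events $h(x)\ge g_t(x)$ and $h(x)\le g_t(x)$ has $\mu_t$-probability at least $1/4$. Consequently, for all $x$ and $y$,
$$
(g_t(x)-y)^2\le4\,\mathbb E_{h\sim\mu_t}(h(x)-y)^2.
$$
Part (a) and (2) now give loss $O(kd\log2k)$ for any given horizon.

To remove the knowledge of $T$, view a strategy as a map from histories to the compact parameter set of $m$ networks. The strategies that meet the bound up to time $T$ form a nonempty closed set in the product topology, and these sets decrease with $T$. By Tychonoff's theorem, one strategy belongs to all of them. ∎

## Appendix A: Proper Learning of Two ReLUs

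### A.1 The algorithm

A member of $\mathcal H_{2,d}$ is given by a sign pattern $s\in\{++,+-,--\}$ and a point $\theta=(u,v)$ in $\Theta$, the product of two unit balls. Its value at any input is $\sqrt2$-Lipschitz in $\theta$. By a *flat* we mean an affine subspace of $\mathbb R^{2d}$.

**Lemma A.1.** *Fix $s$, a flat $F$ and an example $(x,y)$. There is a compact convex set $C_{x,y}\subseteq\Theta\cap F$ of consistent parameters, possibly empty, such that all other consistent parameters in $\Theta\cap F$ lie in at most three proper subflats of $F$.*

*Proof.* Consistency means that $(a,b)=(u\cdot x,v\cdot x)$ lies in a level set $Z\subseteq[-1,1]^2$. Up to negating $y$ and swapping the neurons, the table lists all nonempty cases. In each, $Z$ is the union of a convex set $Z_0$ and the intersections of $Z$ with at most three lines. Each intersection is convex, and is described in parentheses.

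| Signs, label | $Z_0$ | Lines |
|---|---|---|
| $++$, $y=0$ | $a,b\le0$ | none |
| $++$, $0<y<1$ | empty | $a=y$ ($b\le0$); $b=y$ ($a\le0$); $a+b=y$ ($a,b\ge0$) |
| $++$, $y=1$ | $a+b\ge1$ | $a=1$ (all); $b=1$ (all) |
| $+-$, $y=0$ | $a,b\le0$ | $a=b$ (all) |
| $+-$, $0<y\le1$ | empty | $a=y$ ($b\le0$); $a-b=y$ ($b\ge0$) |

If the linear map $\theta\mapsto(a,b)$ sends $F$ into one of the lines, then the consistent set in $\Theta\cap F$ is convex, and we take all of it. Otherwise, take the preimage of $Z_0$ in $\Theta\cap F$. The preimage in $F$ of each line is then empty or a proper subflat. ∎

*Proof of the upper bound in Theorem 1.3.* The learner keeps a list of pairs $(s,F)$, one of which contains the target's parameters. Initially the list holds the three pairs $(s,\mathbb R^{2d})$. Pairs with $\Theta\cap F=\emptyset$ are discarded.

A *phase* takes one pair from the list, sets $C=\Theta\cap F$, and picks $\theta\in C$. In each round the learner predicts with $(s,\theta)$, replaces $C$ by $C\cap C_{x,y}$, and projects $\theta$ onto the new $C$. The phase ends when $C$ becomes empty.

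At that point, Helly's theorem gives at most $\dim F+1$ examples from the phase whose sets $C_{x,y}$ have empty intersection. If the target belongs to $(s,F)$, it lies in a subflat associated with one of these examples. We replace $(s,F)$ by those subflats, of which there are at most $3(\dim F+1)$. By induction on $q$, a flat of dimension $q$ generates at most $4^q(q+1)!$ phases.

In a round that does not end its phase, the new point $\theta_{t+1}$ fits the example, so the loss is at most $2\|\theta_{t+1}-\theta_t\|^2$. Consider any finite run of such rounds in one phase, and let $\bar\theta$ belong to the final set $C$ of the run. The projection inequality gives
$$
\|\theta_{t+1}-\theta_t\|^2\le\|\theta_t-\bar\theta\|^2-\|\theta_{t+1}-\bar\theta\|^2.
$$
These rounds cost at most $2\operatorname{diam}(\Theta)^2=16$ in total, and the last round of the phase costs at most $4$. The total loss is therefore at most $60\cdot16^d(2d+1)!=d^{(2+o(1))d}$. ∎

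For one neuron with a fixed sign, every consistent set is convex. Two phases then suffice, which recovers the constant bound of [DMM26] with predictors in $\mathcal H_{1,d}$.

### A.2 The lower bound

Let $d$ be large, and put $m=\lfloor\sqrt{d/2-1}\rfloor$ and $n=m^2$. Define
$$
\rho_j=(8n)^{-j},\qquad\gamma=\rho_{m+1}.
$$
Note that $\gamma\le1/(64n^2)$. Let $S\subseteq\mathbb R^n$ consist of the vectors in which each of $\rho_1,\dots,\rho_m$ occurs exactly $m$ times. They have norm at most $1$, and
$$
|S|=n!/(m!)^m\ge(m/e)^n.
$$
Identify an affine function on $\mathbb R^n$ with its coefficient vector in $\mathbb R^{n+1}$. An input is a pair $x=(A,B)$ of affine functions. For $w\in\mathbb R^n$, define
$$
f_w(A,B)=\sigma(A(w))-\sigma(B(w)).
$$
This is a two-neuron network with weight vectors $((w,1),0)$ and $(0,(w,1))$. We will use the inequality
$$
a\ge b\quad\Longrightarrow\quad\sigma(a)-\sigma(b)\ge\min\{a,a-b\}.\tag{7}
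$$

**Lemma A.2 (Isolation).** *For every $z\in\mathbb R^n$ there is $x$ with $\|x\|\le\gamma^{-2}$ such that $f_z(x)\ge\gamma^4/2$, and $f_w(x)=0$ for all $w\in S$ but at most one.*

*Proof.* All members of $S$ have the same coordinate sum $\Sigma$. If $|\sum_iz_i-\Sigma|\ge\gamma^3$, take $B=0$ and $A(w)=\pm(\sum_iw_i-\Sigma)$, with the sign that makes $A(z)>0$. Assume from now on that $|\sum_iz_i-\Sigma|<\gamma^3$.

We try to construct disjoint sets $I_1,\dots,I_m$ of size $m$ such that $|z_i-\rho_l|\le\gamma^3$ for $i\in I_l$. Given $I_1,\dots,I_{j-1}$, define
$$
Q_j(w)=\sum_{l<j}\Big(m(\rho_1+\dots+\rho_l)-\sum_{i\in I_1\cup\dots\cup I_l}w_i\Big).
$$
For $w\in S$, the $l$-th term is zero if $I_1\cup\dots\cup I_l$ holds the $lm$ largest coordinates of $w$. Otherwise it is at least $\rho_l-\rho_{l+1}\ge\gamma$. Thus $Q_j(w)=0$ if $w$ equals $\rho_l$ on $I_l$ for all $l<j$, and $Q_j(w)\ge\gamma$ otherwise. Also $|Q_j(z)|\le mn\gamma^3\le\gamma^2/4$.

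Let $R$ be the set of unused indices. Suppose some $i\in R$ has $z_i\ge2\rho_{j+1}$ and $|z_i-\rho_j|>\gamma^3$. Take
$$
A(w)=w_i-\tfrac32\rho_{j+1}-\frac{Q_j(w)}\gamma,\qquad
B(w)=A(w)-\frac\gamma2\operatorname{sign}(z_i-\rho_j)\,(w_i-\rho_j).
$$
Let $w\in S$. If $w_i=\rho_j$, then $A(w)=B(w)$. Otherwise $Q_j(w)\ge\gamma$ or $w_i\le\rho_{j+1}$. Either alternative gives $A(w)\le-\gamma/2$, and hence $B(w)\le0$. So $f_w(A,B)=0$ on all of $S$. On the other hand, $A(z)\ge\gamma/4$ and $A(z)-B(z)\ge\gamma^4/2$, and (7) finishes this case.

If there is no such index, then every $i\in R$ has $z_i<2\rho_{j+1}$ or $|z_i-\rho_j|\le\gamma^3$. At least $m$ indices are of the second kind. Otherwise we would have
$$
m\rho_j-(n+1)\gamma^3\le\sum_{i\in R}z_i\le(m-1)(\rho_j+\gamma^3)+2n\rho_{j+1}\le(m-\tfrac34)\rho_j+m\gamma^3,
$$
which is false because $\rho_j\ge\gamma$. Choose $m$ such indices as $I_j$.

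If all $m$ sets are constructed, take $A=\gamma-Q_{m+1}$ and $B=0$. Then $A(z)\ge\gamma/2$, while $A\le0$ on all of $S$ except one point.

Each $Q_j$ has coefficient norm at most $n+1$. In every case, therefore, $\|A\|,\|B\|\le(n+1)/\gamma+3\le\gamma^{-2}/2$. ∎

Call an input *unanimous* if all $f_w$ with $w\in S$ give it the same label. The next lemma forces a proper learner to resemble some $f_z$.

**Lemma A.3 (Rigidity).** *There are absolute constants $C\ge1$ and $\zeta_0>0$ with the following property. Let $g(x)=\pm\sigma(u\cdot x)\pm\sigma(v\cdot x)$ with $\|u\|,\|v\|\le2$. Suppose $g$ has error at most $\zeta\le\zeta_0$ on every unanimous input of norm at most $3$. Then some $z\in\mathbb R^n$ satisfies $|g(x)-f_z(x)|\le C\zeta\|x\|$ for all $x$.*

*Proof.* A pair of constant functions $(a,b)$ is unanimous, with label $\sigma(a)-\sigma(b)$. Hence $g$ takes both signs, and we may write $g(x)=\sigma(u\cdot x)-\sigma(v\cdot x)$. In particular,
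$$
g(x)-g(-x)=(u-v)\cdot x.\tag{8}
$$
On pairs of constants, write $g(a,b)=\sigma(\alpha a+\beta b)-\sigma(\alpha'a+\beta'b)$.

By (8), both $\alpha-\alpha'$ and $\beta'-\beta$ are within $2\zeta$ of $1$. The inputs $(-1,0)$ and $(0,-1)$, together with (7), give $\alpha',\beta\ge-\zeta$. The inputs $(1,-2)$ and $(-2,1)$ give $\alpha-2\beta\ge1-\zeta$ and $\beta'-2\alpha'\ge1-\zeta$. Adding these two inequalities yields $\alpha'+\beta\le6\zeta$. Thus $\alpha',\beta=O(\zeta)$ and $\alpha,\beta'=1+O(\zeta)$.

Split $u=(u_A,u_B)$ and $v=(v_A,v_B)$ according to the two halves of the input. For a linear function $B_0$ with $\|B_0\|\le1/4$, the input $(0,B_0-1)$ is unanimous with label $0$. On it, $v\cdot x\le-\beta'+\frac12<0$, so $u_B\cdot B_0\le\beta+\zeta$. This gives $\|u_B\|=O(\zeta)$. Symmetrically, $\|v_A\|=O(\zeta)$.

Finally, the inputs $\pm(A,A)$ with $\|A\|\le1$ are unanimous with label $0$. By (8), $\|u_A+u_B-v_A-v_B\|\le2\zeta$, so $\|u_A-v_B\|=O(\zeta)$. Let $z$ consist of the first $n$ coordinates of $u_A$. Then $u$ and $v$ are within $O(\zeta)$ of the two weight vectors of $f_z$. ∎

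*Proof of the lower bound in Theorem 1.3.* Put $\zeta=\gamma^6/(4C)$, and let $g$ be any two-neuron network with output weights $\pm1$ and input weights of norm at most $2$. If $g$ has error at most $\zeta$ on all unanimous inputs of norm at most $3$, Lemma A.3 provides $z$. The input from Lemma A.2 then has $g(x)\ge\gamma^4/2-C\zeta\gamma^{-2}=\gamma^4/4$. So in every case there is an example with $\|x\|\le\gamma^{-2}$ and $|y|\le6$ on which $g$ errs by at least $\zeta$, and which fits all $f_w$, $w\in S$, but at most one.

Use the targets $f_w/2\in\mathcal H_{2,d}$, multiply the inputs by $\gamma^2$, and pad unused coordinates with zeros. On the coordinates in use, every proper predictor has the form $\mathrm{clip}(g/2)$ for some such $g$. By (1), Lemma 2.1 applies with $\varepsilon=\zeta\gamma^2/2=e^{-O(\sqrt n\log n)}$. Since $n=(\frac12-o(1))d$,
$$
V(\mathcal H_{2,d};\mathcal H_{2,d})\ \ge\ \big((m/e)^n-1\big)\,e^{-O(\sqrt n\log n)}=d^{(1/4-o(1))d}.\qquad∎
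$$

## Appendix B: Networks with a Narrow First Layer

*Proof of Theorem 1.4.* Let $n=d-1$. For $w\in\{\pm1/\sqrt n\}^n$, define
$$
f_w(x,b)=\sigma(w\cdot x-b)+\sigma(-w\cdot x-b).
$$
For $b\ge0$ this equals $\sigma(|w\cdot x|-b)$.

Let $g\in\mathcal R_K$ be unclipped. There is an orthogonal projection $\Pi$ on $\mathbb R^n$, of rank at most $K$, with $g(x,b)=g(\Pi x,b)$. Since $\sum_i\|\Pi e_i\|^2\le K$, some $i$ has $\|\Pi e_i\|^2\le K/n$. Every target labels the input $(e_i,\frac1{2\sqrt n})$ by $\frac1{2\sqrt n}$. There are two cases.

1. If $g(e_i,\frac1{2\sqrt n})\le\frac1{4\sqrt n}$, present this example. The error is at least $\frac1{4\sqrt n}$, and no target is excluded.
2. Otherwise, let $x=\sqrt{n/K}\,\Pi e_i$, so that $\|x\|\le1$. Homogeneity gives $g(x,\frac1{2\sqrt K})\ge\frac1{4\sqrt K}$. Present $(x,\frac1{2\sqrt K})$ with label $0$. This excludes only the targets with $|w\cdot x|>\frac1{2\sqrt K}$. By Hoeffding's inequality, they form a fraction at most $\delta=2e^{-n/(8K)}$ of all targets.

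Halve the inputs and the target weights to meet the norm constraints, and apply the two cases to twice the learner's unclipped predictor. By (1), the cases cost at least $1/(256n)$ and $1/(256K)$, respectively.

The sequence stays realizable through $\lceil1/\delta\rceil-1$ rounds of the second kind. If that count is never reached, there are infinitely many rounds of the first kind and the loss is unbounded. Otherwise the loss is at least
$$
\frac{1/\delta-1}{256K}=\frac{e^{n/(8K)}-2}{512K}.\qquad∎
$$
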